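# Clustering When the Noise Fills the Gap Between Surfaces: A Phase Transition at Codimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generative model of Arias-Castro, in which each cluster is sampled within distance $\tau$ of a rough $d$-dimensional surface in $\mathbb R^D$, and the surfaces are $\delta$ apart. The separation required by pairwise methods is known to be near-optimal only for small $\tau$. We consider large $\tau$, and find that the gap $\delta-2\tau$ needed for consistent clustering depends on the codimension. In codimension zero or one, the critical gap for two clusters and $N$ points is $\tau(N\tau^d)^{-2/(D+1)}$, with no logarithmic factor. Below it, every method can be made to mislabel a fifth of the points, and no test can tell one cluster from two. The example hides an empty hypersurface by matching moments at all scales. In codimension two or more, no gap is needed, and the clusters may even overlap. This follows from a geometric theorem: in Euclidean space, two tubes that do not overlap, around sets of zero $(D-1)$-volume, cannot touch along a hypersurface.

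## 1 Introduction

Methods based on neighborhood graphs separate two clusters when the empty space between them is wider than the spacing of the data. Arias-Castro [1] proved guarantees of this kind for clusters sampled near surfaces, and showed that they are nearly optimal when the sampling noise is small. We ask how far they can be improved when the noise is large, so that each cluster is a well-sampled solid tube.

### 1.1 Mathematical framework

We use the model of [1], with $D\ge2$ fixed. Write $\mathrm{vol}_d$ for $d$-dimensional Hausdorff measure and $B(A,r)$ for the closed $r$-neighborhood of a point or a set. For $1\le d\le D$, let $\mathcal S_d(\kappa)$ consist of the compact connected sets $S\subset[0,1]^D$ of diameter at least $1/\kappa$ such that
$$
\kappa^{-1}r^d\le \mathrm{vol}_d(S\cap B(x,r))\le\kappa r^d,\qquad x\in S,\quad r\le\operatorname{diam}(S). \tag{1}
$$
No smoothness is assumed.

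Take $S_k\in\mathcal S_{d_k}(\kappa)$, $k=1,\dots,K$, at mutual distances at least $\delta$. We assume that the *tubes* $\mathcal T_k=B(S_k,\tau)$ lie in the unit cube. Cluster $k$ consists of $N_k$ independent points from a distribution $\Psi_k$, whose density with respect to the uniform distribution on $\mathcal T_k$ lies in $[\kappa^{-1},\kappa]$.

A clustering method sees the pooled sample $\mathcal X$, of size $N$, in random order. It may know $\tau,\delta,\kappa$ and the dimensions, but not the surfaces, the densities or the sizes $N_k$. The distance between two partitions of $\mathcal X$ is the smallest fraction of points whose removal makes them agree. The *error rate* of a method is the distance from its output to the true partition. The method is *consistent* if this tends to zero in probability.

Define
$$
n_k=N_k\tau^{d_k},\qquad n=\min_k n_k .
$$
A ball of radius $\tau$ centered on $S_k$ contains on the order of $n_k$ points of cluster $k$. By *large noise* we mean $n\gg\log N$.

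### 1.2 In this paper

Under large noise, [1, Th. 1] shows that extracting connected components is perfectly accurate when
$$
\delta-2\tau\gg\tau\,(\log N/n)^{1/D}. \tag{2}
$$
The optimality claims of [1] concern the opposite regime, $n=O(\log N)$. We obtain the following thresholds for consistent clustering, stated here for two clusters of comparable sizes and the same dimension, with $n$ at least a fixed power of $N$.

| Codimension $D-d$ | Gap $\delta-2\tau$ needed | Results |
|---|---|---|
| $0$ or $1$ | of order $\tau\, n^{-2/(D+1)}$ | Theorems 3 and 4 |
| $2$ or more | none | Theorems 1 and 2 |

Section 2 presents the methods and Section 3 the lower bound. Section 4 discusses their limits. The proofs are in Section 5, with the multiscale construction in Appendix A and two lemmas in Appendix B.

### 1.3 Related work

Besides [1], the closest work is that of Arias-Castro, Chen and Lerman [3]. For $C^2$ surfaces they improve on pairwise methods when $\tau$ is small, but their requirement returns to (2) under large noise. Work on cluster trees and related graph methods [4, 6, 11, 16] relies on a low-density region that is wider than the spacing of the data. Work on manifold and homology estimation under bounded noise [5, 15] assumes that the noise is smaller than the reach, so that the tubes are disjoint. We know of no earlier guarantee for rough surfaces whose tubes touch, and of no sharp lower bound with a constant error rate under large noise.

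The exponent $2/(D+1)$ is familiar from the estimation of smooth boundaries [19, 22], and Theorem 3 uses an entropy argument of the kind found in [19]. The lower bounds in that literature perturb a boundary whose position is roughly known, so they affect a vanishing fraction of the data. Theorem 4 has to show that the boundary cannot be found at all.

For $d=2$ and small noise, [1] proves a bound with a constant error rate by using the unpredictable paths of [2], and loses logarithmic factors. In the related lattice problem with a known background, a path can indeed be detected at a vanishing signal strength [10]. Our construction randomizes the background as well. It uses priors with matching moments, an idea from functional estimation [18, 23], and a scale-by-scale elimination of isolated defects in the manner of Gács [14]. The resulting recursion resembles that of Derrida and Retaux [12].

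On the geometric side, a theorem of Levi-Civita and Segre says that a Euclidean hypersurface whose principal curvatures are all constant cannot have two distinct nonzero ones. We borrow the reflection of focal points from that theory of isoparametric hypersurfaces [9]. In our situation only two curvatures are constant, and the focal sets are rough. We handle this through Lemma 6, which sharpens, for Voronoi cells, the absolute continuity theorem of Caravenna and Daneri [8]. Algorithm 1 is based on morphological erosion, which Walther [22] used in set estimation.

### 1.4 Additional notation

Limits are taken as $N\to\infty$, with $D,K,\kappa$ fixed. We write $a\ll b$ for $a=o(b)$, and $a\asymp b$ when the ratio is bounded away from zero and infinity. "With high probability" means with probability tending to one. We abbreviate $\mathrm{vol}_D$ to $\mathrm{vol}$. The constants $c,C>0$ may change between occurrences.

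## 2 Two clustering methods for large noise

### 2.1 Clustering by erosion

The first method finds the balls of radius $\tau$ that are filled with data, and clusters their centers.

> **Algorithm 1: Clustering by erosion**
>
> **Input:** the data $\mathcal X$, the noise level $\tau$, a radius $r$.
>
> **Output:** a partition of $\mathcal X$.
>
> 1. Form the core $\mathcal Z=\{z: B(z,\tau)\subset B(\mathcal X,r)\}$.
> 2. Join points of $\mathcal Z$ at distance at most $3\tau/2$, and find the connected components.
> 3. Assign each data point to the component of a nearest point of $\mathcal Z$.

**Theorem 1.** *Suppose that $d_k\le D-2$ for all $k$. For every $\epsilon\in(0,1)$ there is $c=c(\epsilon,\kappa,D)>0$ such that, if*
$$
\delta\ge(2-c)\tau\qquad\text{and}\qquad \tau(\log N/n)^{1/D}\ll r\le c\tau,
$$
*then with high probability Algorithm 1 returns $K$ groups and has error rate at most $\epsilon$. In particular, under large noise it is consistent whenever $\delta\ge2\tau$, provided $r/\tau\to0$ slowly enough.*

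See Section 5.1 for the proof. It rests on the following fact.

**Theorem 2.** *Let $A_1,A_2\subset\mathbb R^D$ be compact, with $\operatorname{dist}(A_1,A_2)\ge2$ and $\mathrm{vol}_{D-1}(A_1\cup A_2)=0$. Then a connected open subset of $B(A_1,1)\cup B(A_2,1)$ meets at most one of these two sets.*

See Section 5.2 for the proof.

*Remark.* Theorem 2 does not follow from counting dimensions, since $A_1\times A_2$ may have dimension larger than $D-1$. The contact between the tubes can also be large. For spheres of radius $\sqrt2$ about the origin in two complementary orthogonal subspaces, it has dimension $D-2$.

### 2.2 Clustering by an empty shell

The second method applies in any codimension. Call a closed set $A$ *admissible* if no data point $x$ satisfies $\tau<\operatorname{dist}(x,A)<\tau+\eta$.

> **Algorithm 2: Clustering by an empty shell**
>
> **Input:** the data $\mathcal X$, the noise level $\tau$, a width $\eta$.
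>
> **Output:** a partition of $\mathcal X$ into two groups.
>
> 1. For each admissible $A$, split $\mathcal X$ into $\mathcal X\cap B(A,\tau)$ and the rest.
> 2. Return a split whose smaller group is as large as possible.

**Theorem 3.** *Suppose that $K=2$, $N_1\asymp N_2$, and $n\ge N^\gamma$ for a fixed $\gamma>0$. The dimensions $d_1,d_2$ are arbitrary. If*
$$
\tau\,n^{-2/(D+1)}\ll\eta\le\min(\delta-2\tau,\ \tau),
$$
*then Algorithm 2 is consistent.*

See Section 5.3 for the proof.

## 3 Optimality in codimension at most one

When $d\ge D-1$, the gap in Theorem 3 cannot be reduced.

**Theorem 4.** *Let $d\in\{D-1,D\}$. There are $\kappa,\tau_0>0$ depending only on $D$, and for each $\gamma>0$ there is $c>0$, such that the following holds when $\tau\le\tau_0$ and $N\tau^d\ge N^\gamma$. Consider the models with two surfaces in $\mathcal S_d(\kappa)$, sizes $N_1,N_2\ge N/5$, and*
$$
\delta-2\tau= c\,\tau\,(N\tau^d)^{-2/(D+1)} .
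$$

*(a) Every clustering method has, in one of these models, an error rate above $1/5$ with probability at least $1/2-o(1)$.*

*(b) For every test between these models and the models with a single surface in $\mathcal S_d(\kappa)$, the two worst-case error probabilities sum to at least $1-o(1)$.*

See Section 5.4 for the proof. For a fixed noise level, the critical gap is thus $N^{-2/(D+1)}$, whereas (2) asks for $(\log N/N)^{1/D}$.

The example is a solid shell cut by a thin smooth crack. A crack changes the counts of nearby points, pairs, triples and so on, and a method may add up these changes along its whole length. We generate the crack from coarse scales to fine ones. At each scale we surround it with shallow dips in the density, which cancel more of these changes. For a typical sample the cancellation is exact, and no information about the position of the crack remains.

## 4 Discussion

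### 4.1 Other ambient spaces

Theorem 2 depends on the geometry of the ambient space. On the sphere $\mathbb S^3$, the tubes of radius $\pi/4$ around two great circles in orthogonal planes fill the whole space and meet along a torus. The theorem therefore fails there, although both circles have codimension two.

### 4.2 What remains open

The constant in Theorem 1 comes from compactness and is not explicit. Both algorithms use $\tau$, and we make no claim that Algorithm 2 can be computed efficiently. Theorem 4 uses the freedom in the densities that the model allows, and says nothing about exactly uniform sampling. When one surface has codimension at least two and the other does not, Theorem 3 applies, but we do not know whether it is sharp.

## 5 Proofs

In Sections 5.1–5.3 we rescale so that $\tau=1$. By (1) and a packing argument [1, Lem. 1], for Borel sets $G\subset\mathcal T_k$,
$$
\mathrm{vol}(\mathcal T_k)\asymp N_k/n_k,\qquad N_k\Psi_k(G)\asymp n_k\mathrm{vol}(G). \tag{3}
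$$
For any compact $S$, the function $r\mapsto r^{-D}\mathrm{vol}(B(S,r))$ is non-increasing [17]. Hence
$$
\Psi_k\big(\mathcal T_k\setminus B(S_k,1-\alpha)\big)\le\kappa D\alpha,\qquad 0<\alpha<1. \tag{4}
$$

### 5.1 Proof of Theorem 1

Let $\alpha=\epsilon/(2\kappa D)$. We claim that there is $c\in(0,1/2)$, depending only on $\alpha,\kappa,D$, for which the following is impossible when $\delta\ge2-c$:

$(*)$ Two points $z_1,z_2$ with $|z_1-z_2|\le2-\alpha$ lie within $1+c$ of two different surfaces, respectively, and both balls $B(z_i,1)$ lie in $B(\bigcup_kS_k,1+c)$.

Suppose that $(*)$ occurs along a sequence $c\to0$. Place $z_1$ at the origin. Let $A_1$ be the part in $B(0,5)$ of the surface associated with $z_1$, and $A_2$ the part in $B(0,5)$ of the other surfaces. A bounded number of surfaces meet this ball. By (1), each $A_i$ is therefore covered by $C\xi^{-(D-2)}$ balls of radius $\xi$, for every $\xi\in(0,1)$.

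Pass to a subsequence along which $z_2$ converges and the $A_i$ converge in Hausdorff distance. The limit sets satisfy the same covering bound, so they have zero $(D-1)$-volume. They are at distance at least 2. The union of the open unit balls about $z_1$ and $z_2$ is connected, is covered by the two limit tubes, and meets both. This contradicts Theorem 2 and proves the claim.

A ball of radius $r/2$ centered in $\mathcal T_k$ meets $\mathcal T_k$ in a volume of order $r^D$. Since $nr^D\gg\log N$, a union bound over an $r/2$-net shows that, with high probability, $\mathcal T_k\subset B(\mathcal X,r)$ for all $k$. On this event $S_k\subset\mathcal Z$.

Every $z\in\mathcal Z$ lies within $1+c$ of some surface. That surface is unique, by the claim with $z_1=z_2$, and we call its index the type of $z$. Points of type $k$ are connected through $S_k$ in Step 2. Points of different types are more than $2-\alpha>3/2$ apart. So the components are exactly the $K$ types.

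If a data point is within $1-\alpha$ of $S_k$, its nearest core point is within $2-2\alpha$ of $S_k$, and so has type $k$. By (4) and the law of large numbers, all but a fraction $2\kappa D\alpha=\epsilon$ of the points are within $1-\alpha$ of their own surface, with high probability. ∎

### 5.2 Proof of Theorem 2

For a compact set $A$ and $a\in A$, let $V(a)=\{x:|x-a|=\operatorname{dist}(x,A)\}$ be the Voronoi cell of $a$. It is convex, and we denote its dimension by $m(a)$. We use Lemma 6 of Appendix B, which says that Lebesgue measure disintegrates along these cells with polynomial densities.

Suppose that a connected open set $U$ is covered by the two tubes and meets both. We show that the tubes share a hypersurface, and that its normal lines carry infinitely many focal points.

**Step 1: the common wall.** By connectedness, $M=U\cap B(A_1,1)\cap B(A_2,1)$ is non-empty. If $z\in M$, its nearest points in $A_1$ and $A_2$ are within 1 of $z$ and at least 2 apart. They are thus unique, and equal to $z-\nu(z)$ and $z+\nu(z)$ for a unit vector $\nu(z)$.

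For $z,z'\in M$ we have $|z-z'\pm(\nu(z)+\nu(z'))|\ge2$ and $|z'-z\pm\nu(z)|\ge1$. Squaring gives
$$
|\nu(z)-\nu(z')|\le|z-z'|,\qquad |\langle z'-z,\nu(z)\rangle|\le|z-z'|^2/2. \tag{5}
$$
Fix $z_0\in M$ and a short segment centered at $z_0$ with direction $\nu(z_0)$. Every small translate of this segment lies in $U$ and meets both tubes, so it meets $M$. Together with (5), this shows that $M$ is locally a $C^1$ graph with Lipschitz normal $\nu$.

For $|t|<1$, the point $\Theta(z,t)=z+t\nu(z)$ is interior to a shortest segment from $A_1$ to $A_2$. The ends of this segment are its unique nearest points in the two sets. Hence $\Theta$ is injective on $M\times(-1,1)$. For almost every $z$, its Jacobian is
$$
J_z(t)=\det(I+t\,d\nu_z).
$$
This is a polynomial of degree at most $D-1$, positive on $(-1,1)$. Consequently the set
$$
\mathcal R=\{t\in\mathbb R: J_z(t)=0\text{ for almost every }z\in M\}
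$$
is finite.

**Step 2: the cells have dimension at least two.** Take the Voronoi cells of $A_1$. Let $z\in M$ and $a=z-\nu(z)$, and suppose that $m(a)=1$. Then no $z'\in M\setminus\{z\}$ close to $z$ satisfies $z'-\nu(z')=a$.

Let $\Pi$ be the orthogonal projection onto $\nu(z)^\perp$. On a small closed disc in $M$ around $z$, define
$$
G_t(z')=\Pi\big(z'-t\nu(z')-z\big),\qquad 0\le t\le1 .
$$
We claim that $G_t$ vanishes only at $z$. If $G_t(z')=0$, the points $x=z-t\nu(z)$ and $x'=z'-t\nu(z')$ satisfy $x'-x=u\nu(z)$ for a small real $u$. Both are at distance exactly $1+t$ from $A_2$. If $u>0$, then $x'$ is closer than that to $z+\nu(z)$. If $u<0$, then $x$ is closer than that to $z'+\nu(z')$, because $\nu(z')$ is close to $\nu(z)$. So $x=x'$. This forces $z'=z$, by injectivity of $\Theta$ when $t<1$ and by our assumption when $t=1$.

The map $G_0$ is a homeomorphism onto a neighborhood of $0$. By homotopy invariance of the degree, the image of $G_1$ contains a neighborhood of $0$. Thus $\Pi(A_1)$ has interior in $\nu(z)^\perp$, contradicting $\mathrm{vol}_{D-1}(A_1)=0$. Hence $m(a)\ge2$.

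**Step 3: reflecting the focal points.** Let $M_a=\{z\in M:z-\nu(z)=a\}$. This set lies in the unit sphere about $a$ in the affine hull of $V(a)$. The image of $\Theta$ meets $V(a)$ exactly in $\{a+r(z-a):z\in M_a,\ 0<r<2\}$.

Take $\mu$ and $P_a$ from Lemma 6, applied to $A_1$. Define a $\sigma$-finite measure on $M$, and a polynomial in $r$ for each $z\in M_a$, by
$$
\tilde\mu(G)=\int\mathrm{vol}_{m(a)-1}(G\cap M_a)\,\mu(da),\qquad Q_z(r)=r^{m(a)-1}P_a\big(a+r(z-a)\big).
$$
We compute Lebesgue measure on the image of $\Theta$ in two ways: by the area formula, and by Lemma 6 with polar coordinates in each cell. This gives
$$
J_z(r-1)\,dr\,\mathrm{vol}_{D-1}(dz)=Q_z(r)\,dr\,\tilde\mu(dz)\qquad\text{on }M\times(0,2).
$$
Integrating in $r$ shows that $\mathrm{vol}_{D-1}|_M$ has a density $\omega$ with respect to $\tilde\mu$. Then $Q_z(r)=\omega(z)J_z(r-1)$ for $\tilde\mu$-almost every $z$. Both sides are polynomials, so this holds for all real $r$. Therefore
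$$
r-1\in\mathcal R\iff Q_z(r)=0\ \text{ for $\tilde\mu$-almost every }z .
$$

Since $m(a)\ge2$, we have $Q_z(0)=0$, and so $-1\in\mathcal R$.

Now let $r\ne0$ with $r-1\in\mathcal R$. For $\mu$-almost every $a$ such that $\mathrm{vol}_{m(a)-1}(M_a)>0$, the polynomial $P_a$ vanishes on a set of positive measure in the sphere of radius $|r|$ about $a$, within the affine hull of $V(a)$. This sphere is a connected analytic manifold, because $m(a)\ge2$. So $P_a$ vanishes on all of it, including the antipodal points. Hence $Q_z(-r)=0$ for $\tilde\mu$-almost every $z$, and $-r-1\in\mathcal R$.

Thus $\mathcal R$ is non-empty and symmetric about $-1$. Exchanging $A_1$ and $A_2$, it is also symmetric about $1$. It is then invariant under translation by 4, which is impossible for a finite set. ∎

### 5.3 Proof of Theorem 3

Put $E=\eta^{-(D-1)/2}+\log N$. The assumptions give $E=o(n\eta)$.

Fix a small $\alpha>0$, and consider the unit balls centered at a maximal $\alpha$-separated subset of $S_k$. They lie in $\mathcal T_k$ and cover $B(S_k,1-\alpha)$. By (3) there are $O(N_k/n_k)$ of them.

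For a closed set $A$, let $g_A=\min\{1,\operatorname{dist}(\cdot,B(A,1))\}$. By Lemma 7 of Appendix B, on each of our balls $\mathsf B$ these functions have a uniform $\eta/4$-net consisting of at most $e^{CE}$ functions, each 1-Lipschitz.

By (3), a set $G\subset\mathcal T_k$ is empty of data with probability at most $e^{-cn_k\mathrm{vol}(G)}$. It contains more than $Cn_k\mathrm{vol}(G)+x$ points with probability at most $e^{-x}$. So with high probability, for all balls $\mathsf B$ and all $g$ in their nets:

- if $\mathsf B\cap\{\eta/4<g<3\eta/4\}$ is empty of data, its volume is at most $CE/n=o(\eta)$;
- each of the sets $G=\mathsf B\cap\{g\le\eta/4\}$ and $G=\mathsf B\cap\{g\ge3\eta/4\}$ contains at most $Cn_k\mathrm{vol}(G)+CE$ points.

By Chernoff's bound, we may also assume that any two of the balls for $S_k$ with centers within $2\alpha$ share at least $cn_k$ points.

Let $A$ be admissible, and let $g$ approximate $g_A$ on $\mathsf B$. The set in the first item is empty of data, so it has volume $o(\eta)$. By the coarea formula, some set $\{g\le u\}$ with $\eta/4<u<3\eta/4$ has perimeter $o(1)$ inside $\mathsf B$. By the relative isoperimetric inequality, this set or its complement occupies a volume $o(1)$ of $\mathsf B$. The second item now shows that all but $o(n_k)$ of the points in $\mathsf B$ fall on one side of the split defined by $A$. These bounds are uniform in $A$ and $\mathsf B$.

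Balls with centers within $2\alpha$ have the same majority side. Since $S_k$ is connected, all of its balls do. Summing over the balls and using (4), every admissible split puts all but $2\kappa D\alpha N_k$ points of cluster $k$ on one side, with high probability.

The set $A=S_1$ is admissible, so both groups in the output have at least $\min(N_1,N_2)$ points. For small $\alpha$, the two clusters must then have different majority sides. The error rate is at most $2\kappa D\alpha$, and $\alpha$ was arbitrary. ∎

### 5.4 Proof of Theorem 4

Let $p=D-1$. The main step is the following proposition, proved in Appendix A. There we fix an integer $\beta=\beta(D)$, and we set
$$
b_s=\beta^s,\qquad a_s=2p\,b_s .
$$
A *cell* is a half-open unit cube of the integer lattice.

**Proposition 5.** *For every $\Gamma>0$ there is $\lambda=\lambda(\Gamma,D)>0$ with the following property. Let $s_*\ge1$, $a=a_1\cdots a_{s_*}$ and $b=b_1\cdots b_{s_*}$, and let $L\ge2a$ be a multiple of $a$. There are random functions $\psi_H$ on $(\mathbb R/L\mathbb Z)^p\times\mathbb R$, indexed by $H\in\mathbb Z\cup\{\varnothing\}$, such that:*

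*(i) The function $\psi_\varnothing$ takes values in $[9/10,1]$. For $H\in\mathbb Z$, the function $\psi_H$ vanishes on $\{(u,y):|y-f(u)|<1\}$ and takes values in $[9/10,1]$ elsewhere. Here $f$ is a random smooth function with values in $[Hb,(H+1)b]$, whose first and second derivatives are bounded by a constant $C(D)$.*

*(ii) Let $X_1,\dots,X_{N'}$ be i.i.d. and independent of $\psi_H$. Suppose their law is carried by $\mathcal N$ cells and gives each cell mass at most $\lambda/N'$. Mark each $X_i$ as accepted with probability $\psi_H(X_i)$, independently given $\psi_H$ and the points. Then the laws of the marked sample for any two values of $H$ are within $\mathcal Ne^{-\Gamma s_*^2}$ in total variation.*

**The shell.** Fix a smooth embedding of the torus $\mathbb T=(\mathbb R/\mathbb Z)^p$ as a hypersurface of $(0,1)^D$, obtained for instance by repeated rotations of a circle. Let $\Xi(u,y)$ be the point at signed distance $y$ along the normal at $u\in\mathbb T$. Fix $t_0>0$ such that $2t_0$ is less than the reach of the torus and less than its distance to the boundary of the cube.

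Take $\tau_0\le t_0/20$. Set $w=20\tau$ if $d=D-1$, and $w=t_0$ if $d=D$. Then $w\asymp\tau^{D-d}$. The data will lie in the shell $\Xi(\{|y|\le w\})$.

**The scales.** Write $\bar n=N\tau^d$. Let $s_*$ be the largest integer for which $a\le\bar n^{1/(2D+2)}$. Then $s_*^2\ge c\gamma\log N$, so we can fix $\Gamma$ with $e^{-\Gamma s_*^2}\le N^{-2}$. This fixes $\lambda$.

Let $L$ be the smallest multiple of $a$ above $C_2\bar n^{1/(D+1)}/\tau$, and set
$$
h=\frac{c_1}{\tau L^2}\asymp\tau\,\bar n^{-2/(D+1)}.
$$
The constant $c_1\le1$ will depend only on $D$. We identify the point $(u,y)$ of Proposition 5 with $\Xi(u/L,hy)$.

Let $X_1,X_2,\dots$ be uniform on $(\mathbb R/L\mathbb Z)^p\times[-w/h,w/h]$. This law is carried by $O(N)$ cells, and gives each a mass of at most
$$
\frac{h}{2wL^p}\le\frac{C}{C_2^{D+1}N}.
$$
For $C_2$ large, part (ii) of the proposition applies with $N'=2N$.

Take $H_\pm=\lfloor\pm w/(2hb)\rfloor$. Since $hb=o(\tau)$, the function $F(u)=hf(Lu)$ on $\mathbb T$ satisfies
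$$
F=\pm w/2+o(\tau),\qquad|\nabla F|=o(1),\qquad|\nabla^2F|\le Cc_1/\tau. \tag{6}
$$
The crack cuts the shell into
$$
\mathcal T_1=\Xi(\{-w\le y\le F-h\}),\qquad\mathcal T_2=\Xi(\{F+h\le y\le w\}).
$$
These two sets are at distance at least $ch$.

**Both pieces are tubes.** Let $\mathcal T$ be $\mathcal T_1$, $\mathcal T_2$ or the whole shell. By (6), each of its two boundary components has a parametrization by $\mathbb T$ that is $C$-bi-Lipschitz and has second derivatives at most $C(1+c_1/\tau)$. For points $x,x'$ on a component, the distance from $x'$ to the tangent plane at $x$ is thus at most $C(1+c_1/\tau)|x-x'|^2$.

A bound $|x-x'|^2/(2R)$ on this distance implies reach at least $R$ [13, Th. 4.18]. So each component has reach at least $4\tau$ when $c_1$ and $\tau_0$ are small. The two components are at least $9\tau$ apart. Hence a ball of radius $\tau$ rolls freely inside $\mathcal T$, that is,
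$$
\mathcal T=B(\mathcal T',\tau),\qquad\text{where }\ \mathcal T'=\{z:B(z,\tau)\subset\mathcal T\}.
$$

The boundary of $\mathcal T'$ consists of two hypersurfaces parallel to those of $\partial\mathcal T$, with the same normals. For small $\tau_0$, they are uniformly transversal to the $y$-direction. The projection of each onto $\mathbb T$ is a covering map homotopic to a diffeomorphism, hence a diffeomorphism. So $\mathcal T'$ is the region between two $C$-Lipschitz graphs, whose heights differ by at least $w/4$ and at most $2w$. Interpolating linearly between them gives a $C$-bi-Lipschitz map from $\mathbb T\times[0,w]$ onto $\mathcal T'$.

If $d=D$, let $S=\mathcal T'$. If $d=D-1$, let $S$ be the image of
$$
\big(\mathbb T\times\{0,\tfrac w{40},\tfrac{2w}{40},\dots,w\}\big)\ \cup\ \big(\{u_1=0\}\times[0,w]\big).
$$
This set contains $\partial\mathcal T'$ and is $\tau$-dense in $\mathcal T'$. In both cases $B(S,\tau)=\mathcal T$, and $S\in\mathcal S_d(\kappa)$ for some $\kappa=\kappa(D)$. The two surfaces obtained from $\mathcal T_1$ and $\mathcal T_2$ satisfy
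$$
\operatorname{dist}(S_1,S_2)=2\tau+\operatorname{dist}(\mathcal T_1,\mathcal T_2)\ge2\tau+ch .
$$

**The testing argument.** Let the data be the first $N$ accepted points. Given $\psi_H$, they are i.i.d., with a density on the tubes that is within a factor $C(D)$ of uniform. Conditionally on $\psi_H$ and the cluster sizes, they follow the model of Section 1.1, after enlarging $\kappa(D)$ if needed.

With high probability these points are among the first $2N$. By Proposition 5, the laws $P_+,P_-,P_\varnothing$ of the data under $H_+,H_-,\varnothing$ are within $o(1)$ in total variation. Under $P_\pm$, each tube has mass at least $3/13-o(1)$, so $N_1,N_2\ge N/5$ with high probability. This proves (b).

Let $\pi_\pm$ be the partition of the data by the sign of $y\mp w/2$. Under $P_\pm$, the true partition is within $o(1)$ of $\pi_\pm$ with high probability. The region $|y|<w/2$ has mass between $9/19-o(1)$ and $10/19+o(1)$. So $\pi_+$ and $\pi_-$ are more than $0.46$ apart with high probability, and any output is then more than $0.23$ from one of them. Therefore
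$$
P_+(\text{error rate}>1/5)+P_-(\text{error rate}>1/5)\ge1-o(1).
$$
One of the two terms is at least $1/2-o(1)$. Conditioning on $\psi_H$ and the cluster sizes proves (a). ∎

## Appendix A: Proof of Proposition 5

The probability of a pattern of marks is a polynomial in the values of $\psi_H$. We generate these values through a sequence of lattices, arranged so that averaging over one level lowers the degree of every isolated factor of moderate degree. We then show that, with high probability, no factor reaches the coarsest level. Here $C$ depends only on $D$.

### A.1 The construction

For $0\le s\le s_*$, the *sites* of level $s$ form the lattice $(\mathbb Z/L_s\mathbb Z)^p\times\mathbb Z$, where $L_s=L/(a_1\cdots a_s)$. We use the sup distance. The *parent* of a site $q=(v',j)$ of level $s-1$ is $\hat q=(\lfloor v'/a_s\rfloor,\lfloor j/b_s\rfloor)$. Sites of level 0 are identified with cells.

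Let $\Sigma$ be the finite set of maps $\sigma:\{0,1\}^p\to\mathbb Z$ with $|\sigma(0)|\le2$ and $\max\sigma-\min\sigma\le1$. Put $\star=-19$. Each site has a state $(t,\sigma)$, made of a *value* $t\in[-1,1]\cup\{\star\}$ and a *chart* $\sigma\in\Sigma$. The chart describes a piece of hypersurface near the site. The value determines the density along that piece, with $\star$ corresponding to density zero.

At level $s_*$, if $H\in\mathbb Z$, give each site $(v,i)$ with $|H-i|\le2$ the value $\star$ and the constant chart $H-i$. All other sites, and all sites when $H=\varnothing$, get value 0 and chart 0.

Step $s$ generates level $s-1$ from level $s$. In describing it we fix the configuration of level $s$. All auxiliary random variables are independent.

**Heirs.** Attach to each site of level $s$ a variable $\zeta$, uniform on $[0,1)$. For a site $(v,i)$ in state $(t,\sigma)$, let $g$ be the multilinear function on the cube $a_s(v+[0,1]^p)$ with corner values
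$$
g(a_s(v+e))=b_s\big(i+\sigma(e)+\zeta_{(v+e,\ i+\sigma(e))}\big),\qquad e\in\{0,1\}^p .
$$
These values differ by less than $2b_s$, so $g$ varies by at most 1 on each unit cube.

A child $(v',j)$ of this site is an *heir* if $|\lfloor g(v')\rfloor-j|\le2$. An heir receives the value $t$ and the chart $e\mapsto\lfloor g(v'+e)\rfloor-j$, which belongs to $\Sigma$. Some corner has interpolation weight at least $2^{-p}$ at $v'$, so
$$
P(\text{a given site is an heir})\le5\cdot2^p/b_s. \tag{7}
$$

**Monomials.** Let $\pi$ be the product of the arcsine law on $[-1,1]$ and the uniform law on $\Sigma$. Let $T_j$ be the Chebyshev polynomials, and let $(\chi_\alpha)$ be an orthonormal basis of functions on $\Sigma$ with $\chi_0=1$. Put $\varsigma_0=1$ and $\varsigma_j=\sqrt2$ for $j\ge1$. The functions $\varsigma_jT_j(t)\chi_\alpha(\sigma)$ are orthonormal under $\pi$.

A *monomial* for step $s$ is a function
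$$
\varphi=\prod_{q\in A}\varsigma_{j_q}T_{j_q}(t_q)\chi_{\alpha_q}(\sigma_q),\qquad(j_q,\alpha_q)\ne(0,0),
$$
whose *support* $A$ is a non-empty set of sites of level $s-1$ with diameter at most 15, and whose degree $\sum j_q$ is at most $s^3$. At most $K_s=Cs^C$ monomials have support within distance 15 of a given support.

*Propose* each monomial independently with probability $1/(2K_s)$. Call a proposed monomial *active* if no heir, and no support of another proposed monomial, is within distance 15 of its support. By (7), for $\beta$ large,
$$
\theta_\varphi:=P(\varphi\text{ is active})\ge1/(8K_s).
$$
This probability depends on the charts of level $s$, but not on the values.

**The other sites.** On the support $A$ of an active monomial $\varphi$, draw the states with density $1+c_\varphi\varphi$ with respect to $\pi^{\otimes A}$. At every site that is neither an heir nor in an active support, draw the state from $\pi$.

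It remains to define $c_\varphi$. Set
$$
R_j=T_j\quad(j<s),\qquad R_j=T_j-\frac{T_j(\star)}{T_{j-s}(\star)}\,T_{j-s}\quad(j\ge s).
$$
The Chebyshev recurrence gives $|T_{j+1}(\star)|\le38|T_j(\star)|$. Also $R_j(\star)=0$ for $j\ge s$. Hence, for every $j$,
$$
|R_j|\le1+38^s\quad\text{on }[-1,1]\cup\{\star\}. \tag{8}
$$
Define
$$
\gamma_\varphi=E\Big[\prod_{q\in A}\varsigma_{j_q}\chi_{\alpha_q}(\sigma_q)\,;\ \text{all sites of $A$ are heirs}\Big],\qquad
c_\varphi=-\frac{\gamma_\varphi}{\theta_\varphi}\prod_{q\in A}R_{j_q}(t_{\hat q}).
$$
The number $\gamma_\varphi$ depends only on the charts of the parents of $A$, and $|\gamma_\varphi|\le C/b_s$ by (7). Since $|A|\le16^D$, (8) gives $|c_\varphi\varphi|\le C^s/b_s$ on the support of $\pi^{\otimes A}$. We fix $\beta\ge106$ large enough that this is at most 1. Then $1+c_\varphi\varphi$ is a probability density.

**The function $\psi_H$.** Fix a smooth $\vartheta:[0,1]\to[0,1]$ that equals 0 near 0 and 1 near 1. Put $\omega_e(u)=\prod_l\vartheta(u_l)^{e_l}(1-\vartheta(u_l))^{1-e_l}$. On the cell $(v,i)$, in state $(t,\sigma)$, let
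$$
\psi_H(u,y)=\begin{cases}(t+19)/20&\text{if }\ \big|y-i-\sum_e\omega_e(u-v)\sigma(e)\big|<1,\\ 1&\text{otherwise.}\end{cases} \tag{9}
$$

### A.2 Proof of (i)

The value $\star$ is only ever inherited, so it does not occur when $H=\varnothing$. For $H\in\mathbb Z$, we claim that at each level there is an integer-valued function $H_s$ such that:

- $H_s$ varies by at most 1 on each set $v+\{0,1\}^p$;
- the site $(v,i)$ has value $\star$ exactly when $|H_s(v)-i|\le2$, and its chart is then $e\mapsto H_s(v+e)-i$.

This holds at level $s_*$. If it holds at level $s$, all sites with value $\star$ use the same function $g$, namely the piecewise multilinear interpolant of $b_s(H_s(v)+\zeta_{(v,H_s(v))})$. Set $H_{s-1}=\lfloor g\rfloor$.

On the cube of $v$ we have $b_s(H_s(v)-1)\le g<b_s(H_s(v)+2)$. So every site $(v',j)$ with $|H_{s-1}(v')-j|\le2$ has a parent with value $\star$, and is its heir. This proves the claim. The same induction gives $Hb\le H_0<(H+1)b$.

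Let $f(u)=\sum_e\omega_e(u-v)H_0(v+e)$ on $v+[0,1]^p$. This function is smooth, and its first two derivatives are bounded by $C$. The set $\{|y-f(u)|<1\}$ is contained in the cells with value $\star$. Now (i) follows from (9).

### A.3 The effect of one step on polynomials

A *window* is a set of sites of diameter at most 15. A *particle* is a pair $(U,m)$ made of a window and an integer degree $m\ge0$. A function has *type* $(U,m)$ if it depends only on the states in $U$ and, for fixed charts, is a polynomial of total degree at most $m$ in the values.

For a finite list $\mathcal P$ of particles, let $\mathcal F(\mathcal P)$ be the linear span of the products $\prod_iF_i$, where $F_i$ has the type of the $i$th particle. Windows may overlap. For the empty list, $\mathcal F$ consists of the constants.

For a window $U$ of level $s-1$, let $\hat U$ be the set of parents of the sites within distance 45 of $U$. Since $b_s\ge106$, its diameter is at most 1. Write $E_s$ for expectation given level $s$.

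**(P1) Locality.** *The conditional law on $U$ depends only on the states in $\hat U$. If $\hat U$ is at distance more than 6 from each of $\hat U_1,\dots,\hat U_l$, then the states on $U$ are conditionally independent of those on $\bigcup U_i$.*

Indeed, the states on $U$ are determined by the states in $\hat U$, the variables $\zeta$ within distance 3 of $\hat U$, and the variables attached to sites and monomials contained in the 45-neighborhood of $U$.

**(P2) Degrees do not increase.** *$E_s$ maps $\mathcal F((U_i,m_i)_i)$ into $\mathcal F((\hat U_i,m_i)_i)$.*

It suffices to treat a function $\prod_qG_q(\sigma_q)t_q^{\ell_q}$, the product being over $\bigcup U_i$. Here $\ell_q=\sum_i\ell_{iq}$, where $\ell_{iq}=0$ for $q\notin U_i$ and $\sum_q\ell_{iq}\le m_i$.

Fix the charts of level $s$, and condition on the variables $\zeta$ and the proposals. The expectation then factors. An heir $q$ contributes a multiple of $t_{\hat q}^{\ell_q}$. A site drawn from $\pi$ contributes a constant. An active monomial $\varphi$ contributes a constant plus a multiple of $c_\varphi$. By orthogonality, this multiple is zero unless $j_q\le\ell_q$ throughout the support of $\varphi$.

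Since $R_j$ has degree $j$, the result is a combination of terms $\prod_qt_{\hat q}^{\ell'_q}$ with $\ell'_q\le\ell_q$. Write $\ell'_q=\sum_i\ell'_{iq}$ with $0\le\ell'_{iq}\le\ell_{iq}$. This splits each term into factors of types $(\hat U_i,m_i)$. After averaging, the coefficients are functions of the charts on $\bigcup\hat U_i$. Any such function is a sum of products of functions of single charts, which proves (P2).

**(P3) Moderate degrees decrease.** *Let $F$ have type $(U,m)$ with $m\le s^3$. Then $E_sF$ has type $(\hat U,m-s)$ if $m\ge s$, and is constant if $m<s$.*

The function $F$ is a constant plus a combination of monomials of degree at most $m$ supported in $U$. Let $\varphi$ be one of them, with support $A$. Condition on the variables $\zeta$ and the proposals. There are three cases.

1. All sites of $A$ are heirs. In total, this case contributes $\gamma_\varphi\prod_qT_{j_q}(t_{\hat q})$.
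2. Some site of $A$ is neither an heir nor in an active support. Its factor is independent of the others and centered, so the contribution is zero.
3. Otherwise $A$ meets the support $A'$ of an active monomial $\varphi'$. All of $A$ is within distance 15 of $A'$, so $A$ contains no heir and meets no other active support. Thus $A\subset A'$. By orthonormality, the conditional expectation is $c_\varphi$ if $\varphi'=\varphi$, and zero if not.

Adding the contributions,
$$
E_s\varphi=\gamma_\varphi\prod_{q\in A}T_{j_q}(t_{\hat q})+\theta_\varphi c_\varphi
=\gamma_\varphi\Big(\prod_{q\in A}T_{j_q}(t_{\hat q})-\prod_{q\in A}R_{j_q}(t_{\hat q})\Big).
$$
The polynomial $T_j-R_j$ is zero for $j<s$ and has degree $j-s$ otherwise. This proves (P3).

### A.4 Proof of (ii)

Condition on $X_1,\dots,X_{N'}$. Let $\mathcal P_0$ contain one particle of degree 1 for each point, with the cell of that point as its window. By (9), the probability of any pattern of marks, given level 0, belongs to $\mathcal F(\mathcal P_0)$.

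We define $\mathcal P_s$ from $\mathcal P_{s-1}$. Join two particles when their sets $\hat U$ are within distance 6.

- An isolated particle $(U,m)$ is deleted if $m<s$. It becomes $(\hat U,m-s)$ if $s\le m\le s^3$, and $(\hat U,m)$ if $m>s^3$.
- The other particles are partitioned into stars with at least two vertices, by choosing a minimal edge cover according to a fixed rule. Each star becomes the single particle $(\bigcup\hat U_i,\sum m_i)$. Its window has diameter at most $1+6+1+6+1=15$.

By (P1)–(P3), $E_s$ maps $\mathcal F(\mathcal P_{s-1})$ into $\mathcal F(\mathcal P_s)$. The lists $\mathcal P_s$ depend only on the points. If $\mathcal P_{s_*}$ is empty, the conditional law of the marks is therefore the same for all $H$. It remains to show that
$$
P(\mathcal P_{s_*}\ne\emptyset)\le\mathcal Ne^{-\Gamma s_*^2}. \tag{10}
$$

Give each particle an *anchor* in its window. At level 0, this is its cell. At later levels, it is the parent of the previous anchor, taking that of the center in the case of a star. Given the anchor of a particle of level $s$, the anchor of each of its constituents lies in a specified set of at most $31^Da_s^pb_s\le e^{C_1s}$ sites.

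We now count the possible *histories* of a particle. A history of level 0 is a cell; it has one leaf and degree 1. A history of level $s$ with a given anchor is an ordered list of $r\ge1$ histories of level $s-1$, anchored in the specified set. If $r\ge2$, their degrees are added. If $r=1$, the degree must be at least $s$, and it is updated as for an isolated particle.

Every particle has a history whose leaves are the cells of distinct sample points. A given list of $l$ cells is occupied by distinct points with probability at most $N'^l(\lambda/N')^l=\lambda^l$.

Put $\rho=2C_1+4\Gamma+2$ and $\rho_s=\rho\,(1+\frac1{s+1})$. Define
$$
Z_s=\sum\lambda^{\text{number of leaves}}\ e^{\rho_s\cdot\text{degree}},
$$
where the sum is over the histories of level $s$ with a given anchor. This does not depend on the anchor, and it bounds the probability that a particle is anchored there. We have $Z_0=\lambda e^{2\rho}$.

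When $r=1$, the weight of a history is multiplied by at most $e^{-\rho s/2}$. Indeed, either the degree drops by $s$, or it exceeds $s^3$ and we use $\rho_{s-1}-\rho_s\ge\rho/(2s^2)$. When $r\ge2$, the weight is at most the product of the previous weights. Hence
$$
Z_s\le e^{(C_1-\rho/2)s}Z_{s-1}+\sum_{r\ge2}\big(e^{C_1s}Z_{s-1}\big)^r. \tag{11}
$$

Choose $\lambda$ so small that
$$
4Z_0\exp\big(2(C_1+\Gamma)s-\Gamma(s-1)^2\big)\le1\qquad\text{for all }s\ge1 .
$$
If $Z_{s-1}\le Z_0e^{-\Gamma(s-1)^2}$, each of the two terms in (11) is at most $\frac12e^{-2\Gamma s}Z_{s-1}$. By induction, $Z_s\le Z_0e^{-\Gamma s^2}\le e^{-\Gamma s^2}$.

Every anchor of level $s_*$ is the ancestor of one of the $\mathcal N$ cells that carry the sample. A union bound gives (10). ∎

## Appendix B: Auxiliary results

### B.1 Disintegration along Voronoi cells

**Lemma 6.** *Let $A\subset\mathbb R^D$ be compact. There are a $\sigma$-finite measure $\mu$ on $\{a\in A:m(a)\ge1\}$ and polynomials $P_a$ on the affine hull of $V(a)$, measurable in $a$ and non-negative on $V(a)$, such that*
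$$
\int\phi\,d\mathrm{vol}=\int\Big(\int_{V(a)}\phi\,P_a\,d\mathrm{vol}_{m(a)}\Big)\mu(da)
$$
*for every Borel function $\phi\ge0$ that vanishes on $A$.*

*Proof.* We use the following classical facts [20, 21]. For a convex function $h$ on an open convex subset of $\mathbb R^l$, the formula $\mathrm{MA}(h)(G)=\mathrm{vol}_l(\partial h(G))$ defines a Borel measure. For convex functions $h_i$, the measure $\mathrm{MA}(\sum\lambda_ih_i)$ is a homogeneous polynomial in the $\lambda_i\ge0$, whose coefficients are non-negative measures.

The cells of positive dimension cover $\mathbb R^D\setminus A$, and almost every point lies in only one cell. There are countably many cells of dimension $D$. For these we take counting measure and $P_a=1$.

Split the remaining $a$ with $m(a)\ge1$ into countably many Borel sets $E$ of the following kind. The dimension $m(a)=m$ is constant on $E$. After permuting coordinates and writing $x=(y,q)\in\mathbb R^{D-m}\times\mathbb R^m$, each $V(a)$ is the graph of an affine map $q\mapsto y_a(q)$ over a convex set $C_a$. All the $C_a$ contain one rational $m$-simplex $\Delta$, on which the $y_a$ are uniformly bounded. Since $a\mapsto V(a)$ has closed graph, such a Borel splitting exists, and $y_a$ depends continuously on $a\in E$. It suffices to treat one set $E$.

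Let $\Phi(x)=\max_{a\in A}(\langle a,x\rangle-|a|^2/2)$. The cell $V(a)$ is the set where $a$ attains this maximum. Let $h_q$ be the Legendre transform of $\Phi(\cdot,q)$, and put $E_q=\{a\in E:q\in C_a\}$. For $a=(a',a'')\in E_q$, the affine function of $y$ associated with $a$ touches $\Phi(\cdot,q)$ from below at the single point $y_a(q)$. Hence
$$
h_q(a')=|a|^2/2-\langle a'',q\rangle,\qquad\partial h_q(a')=\{y_a(q)\}.
$$
The first identity, for $q\in\Delta$, shows that $a\mapsto a'$ is injective on $E$. So it maps each Borel set $F\subset E$ to a Borel set $F'$. The second shows that $a'$ is interior to the domain of $h_q$, and that $h_q$ is differentiable there. Thus
$$
\mu_q(F):=\mathrm{vol}_{D-m}\{y_a(q):a\in F\}=\mathrm{MA}(h_q)(F')
$$
defines a finite measure on $E_q$.

Suppose that $F\subset\bigcap_iE_{q_i}$, and that $q=\sum\lambda_iq_i$ is a convex combination. Since $y_a$ is affine, $y_a(q)$ is the gradient of $\sum\lambda_ih_{q_i}$ at $a'$ for $a\in F$. Therefore $\mu_q(F)=\mathrm{MA}(\sum\lambda_ih_{q_i})(F')$, which is a polynomial in $\lambda$.

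Apply this first to the vertices of $\Delta$. It gives $\mu_q=\sum_\alpha q^\alpha\mu^\alpha$ for $q\in\Delta$, with finitely many finite signed measures $\mu^\alpha$. Apply it next to the segment from an interior point of $\Delta$ to an arbitrary $q$. Two polynomials that agree on an interval agree everywhere, so the same identity holds on $E_q$ for every $q$.

Put $\mu=\sum|\mu^\alpha|$ and $P_a(q)=\sum q^\alpha\,\frac{d\mu^\alpha}{d\mu}(a)$. By Fubini's theorem, $P_a\ge0$ on $C_a$ for $\mu$-almost every $a$, and we set $P_a=0$ for the other $a$. The integral of $\phi$ over $\bigcup_{a\in E}V(a)$ equals
$$
\int_{\mathbb R^m}\int_{E_q}\phi(y_a(q),q)\,\mu_q(da)\,dq=\int_E\int_{C_a}\phi(y_a(q),q)P_a(q)\,dq\,\mu(da).
$$
On each cell, $dq$ is a constant multiple of $\mathrm{vol}_m$, and we absorb this constant into $P_a$. ∎

### B.2 The entropy of unions of balls

**Lemma 7.** *For $\xi\in(0,1)$, the restrictions of the functions $g_A$ to a unit ball have a uniform $\xi$-net, consisting of such functions, of size at most $\exp(C\xi^{-(D-1)/2})$.*

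*Proof.* Let the ball be $B(z,1)$. Cover $B(z,3)$ by a bounded number of balls $B(z_j,1/2)$, and put $A_j=A\cap B(z_j,1/2)$. On $B(z,1)$ we have $g_A=\min_jg_{A_j}$, with $g_\emptyset=1$. So it suffices to treat non-empty sets $A\subset B(0,1/2)$.

In that case $B(A,1)$ is star-shaped about the origin, with radial function
$$
\theta\mapsto\max_{a\in A}\Big(\langle a,\theta\rangle+\sqrt{(1-|a|^2)|\theta|^2+\langle a,\theta\rangle^2}\Big),\qquad|\theta|=1 .
$$
This expression is convex and positively homogeneous on $\mathbb R^D$. It is therefore the support function of a convex subset of $B(0,3/2)$. By Bronshtein's theorem [7], such support functions have uniform $\xi$-entropy at most $C\xi^{-(D-1)/2}$ on the sphere.

If two radial functions are within $\xi$, the corresponding sets are within $\xi$ in Hausdorff distance, and the functions $g_A$ are within $\xi$. ∎
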